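\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sav}{\mathrm{Sav}}
\newcommand{\on}{\mu^{\mathrm{on}}}
\newcommand{\off}{\mu^{\mathrm{off}}}

\title{A Short Proof of the LUCB-H Bound for\\ Best Arm Identification with Biased Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Yang, Tan and Cheung (2025), which bounds the expected stopping time of LUCB-H, an algorithm for best arm identification with possibly biased offline data. We give a proof whose only probabilistic ingredient is one Gaussian integral. The integral yields a random time of small mean, after which a deterministic count bounds the remaining rounds. The resulting inequality is explicit, holds at every confidence level $\delta$, and keeps the original saving terms. It implies the published bound on every instance as $\delta\to0$, with an absolute constant. We also show that the published formula cannot hold uniformly in the amount of offline data, because it has no term for the best arm. Our inequality has this term and is uniform.
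\end{abstract}

\section{Introduction}
In fixed-confidence best arm identification (BAI), a decision maker (DM) samples $k$ arms until it can name the one with the largest mean, with error probability at most $\delta$. Historical data can shorten the search even when they are biased, provided that the DM knows a bound on the bias.

\citet{ytc} designed the LUCB-H algorithm for this setting. Their main result, Theorem~4.1 of their paper, states that its stopping time $\tau_\delta$ satisfies
\begin{equation}\label{eq:ytc}
\E[\tau_\delta]=O(R_\delta),\qquad
R_\delta=\sum_{i=2}^k\Big(\frac{1}{\Delta_i^2}\log\frac1\delta-\Sav(i)\Big).
\end{equation}
Here arm $1$ is the best arm, $\Delta_i$ is the gap of arm $i$, and $\Sav(i)$, defined in \eqref{eq:sav}, is the saving due to the offline samples of arm $i$.

Their argument builds a good event by union bounds, classifies the arms against the midpoint of the two best means, and solves a square-root inequality for the number of pulls. It needs further work to reach \eqref{eq:ytc}. It does not bound $\tau_\delta$ off the good event, and it replaces the algorithm's $\log(kt/\delta)$ by $\log(k/\delta)$. The usual way to obtain an expectation is to sum failure probabilities over the rounds $t$. For LUCB-H, however, the Chernoff bound for a single confidence limit is $\delta/(kt)$, which is not summable.

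We avoid these steps by allowing the confidence limits of arm $i$ to be wrong by $\Delta_i/8$. With this slack, all of them hold from a random time $\sigma$ onward, and one integral shows that $\E[\sigma]\le256\delta/\Delta_2^2$. We then bound $\tau_\delta$ on every sample path by $2\sigma$ plus a deterministic quantity. The proof needs no good event, tail sum or classification of arms, and the saving term comes from a linear inequality. The entire proof consists of Lemma~\ref{lem:gauss} and the three steps of Appendix~\ref{app:main}. It cites no outside result and leaves the algorithm unchanged.

The statement \eqref{eq:ytc} does not specify its range of uniformity. We prove it on every instance as $\delta\to0$, with an absolute constant. We also prove it uniformly over all offline data whose total saving is at most a fixed fraction, less than one, of the leading term. Without such a restriction it is false (Section~\ref{sec:imp}). Theorem~\ref{thm:main} is a corrected form that holds for savings of any size. Separately, we verify that LUCB-H errs with probability at most $\delta$. Neither this fact nor Section~\ref{sec:imp} is used to prove the upper bound.

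\subsection{Related Work}
\citet{cheung} introduced MIN-UCB for regret minimization with biased offline data. The idea of taking the tighter of an online and a pooled confidence limit is theirs, as is a saving term of the present kind. \citet{ytc} carried both to BAI, and \citet{wu} extended them to tabular reinforcement learning. We know of no argument for \eqref{eq:ytc} other than that of \citet{ytc}.

\citet{kalyan} introduced LUCB and bounded its expected sample complexity. Their exploration rate contains $t^4$ where LUCB-H has $t$, which lets them bound the probability of running past each horizon and sum the results. Charging each round to an under-sampled arm, as we do, goes back to their analysis; see also \citet{jn}. \citet{brake} showed that a high-probability bound does not imply a bound in expectation, since some algorithms with such a bound run forever with positive probability.

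The series in Lemma~\ref{lem:gauss} is a two-sided Gaussian version of the one that \citet{honda} uses, following \citet{ht}, to count the rounds in which a regret-minimizing policy underestimates the best arm. Arguing deterministically after an integrable random time is familiar from top-two algorithms \citep{qin}. Our contribution is to observe that this one series, applied to every arm, supplies all the probability needed for \eqref{eq:ytc}. The inequality in Lemma~\ref{lem:cross}, used only for correctness, underlies the length bound of \citet{efron}.

\section{Formulation}
The model is that of \citet{ytc}, with the unit variance for which their confidence limits are written. There are $k\ge2$ arms. Arm $i$ comes with $T_S(i)\ge0$ offline samples $X_s(i)\sim\mathcal N(\off(i),1)$, and its $n$-th online pull returns $Y_n(i)\sim\mathcal N(\on(i),1)$. All these variables are independent, and $Y_n(i)$ is defined for every $n\ge1$, whether or not it is observed. The DM knows a \emph{valid bias bound}, that is, finite numbers $V(i)\ge|\off(i)-\on(i)|$. A policy is \emph{$\delta$-PAC} if, on every instance with a unique best arm for which $V$ is valid, it stops almost surely and returns that arm with probability at least $1-\delta$.

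Label the arms so that $\on(1)>\on(2)\ge\dots\ge\on(k)$. Put $\Delta_i=\on(1)-\on(i)$ for $i\ge2$, and put $\Delta_1=\Delta_2$. Validity means that both numbers
\[
\eta^{\pm}(i)=V(i)\pm\big(\off(i)-\on(i)\big)
\]
are nonnegative. Let $\eta(i)=\eta^+(i)$ for $i\ge2$ and $\eta(1)=\eta^-(1)$. With $x_+=\max\{x,0\}$, define
\begin{equation}\label{eq:sav}
\Sav(i)=T_S(i)\Big(1-\frac{4\eta(i)}{\Delta_i}\Big)_+ .
\end{equation}
For $i\ge2$ this is exactly the term $\Sav_{\mathrm u}(i)$ of \citet{ytc}. The sign of the bias is reversed for arm $1$ because its mean has to be bounded from below.

\section{An Impossibility Result}\label{sec:imp}
The quantity $R_\delta$ does not depend on the offline data of the best arm. The following proposition, proved in Appendix~\ref{app:imp}, shows that data on the other arms cannot replace them.

\begin{proposition}\label{prop:imp}
Let $k=2$, $\on=\off=(1,0)$, $V=(0,0)$, $T_S(1)=0$ and $\delta<1/2$. For every value of $T_S(2)$, every $\delta$-PAC policy pulls arm $1$ at least $2\log(1/(2.4\delta))$ times in expectation.
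\end{proposition}

This is also a lower bound on $\E[\tau_\delta]$ for LUCB-H, which is $\delta$-PAC (Proposition~\ref{prop:pac}) and pulls arm $1$ at most once per round. On this instance $R_\delta=\log(1/\delta)-T_S(2)$. Taking $T_S(2)=\lfloor\log(1/\delta)\rfloor-1$ gives $1\le R_\delta<2$, while $\E[\tau_\delta]\to\infty$ as $\delta\to0$. Hence \eqref{eq:ytc} is not uniform in $T_S$. Since $T_S(2)$ is arbitrary, taking positive parts or enlarging the constant in front of the logarithm does not help.

Nor is \eqref{eq:ytc} uniform in the gaps at a fixed $\delta<1/2$. For two arms with gap $\Delta$ and no offline data, the expected number of pulls of any $\delta$-PAC policy, divided by $\Delta^{-2}\log\log\Delta^{-2}$, has a positive upper limit as $\Delta\to0$ \citep{farrell,lil}.

\section{Analysis of the LUCB-H Algorithm}
LUCB-H pulls each arm once in rounds $1,\dots,k$. In round $t>k$, let $\beta_t=\log(kt/\delta)$, and let $N_t(i)$ be the number of earlier online pulls of arm $i$. For $T\in\{0,T_S(i)\}$, write $n=N_t(i)$ and $m=n+T$, and define the upper and lower limits
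\[
U_t^T(i),\ L_t^T(i)=\frac1m\Big(\sum_{s=1}^{n}Y_s(i)+\sum_{s=1}^{T}X_s(i)\Big)
\pm\Big(\sqrt{\frac{2\beta_t}{m}}+\frac{T\,V(i)}{m}\Big).
\]
The choice $T=0$ gives the online limits, and $T=T_S(i)$ gives the pooled ones. The algorithm keeps the tighter of the two on each side:
\[
U_t(i)=\min_T U_t^T(i),\qquad L_t(i)=\max_T L_t^T(i).
\]
Let $h_t$ maximize $U_t$, and let $l_t$ maximize $U_t$ among the other arms, with ties broken arbitrarily. If $L_t(h_t)\ge U_t(l_t)$, the algorithm stops and returns $h_t$, and we set $\tau_\delta=t$. Otherwise it pulls both $h_t$ and $l_t$. The number of online pulls is at most $2\tau_\delta$.

\begin{theorem}\label{thm:main}
Let $H=\sum_{i=1}^k\Delta_i^{-2}$ and $\Lambda=\log(128kH/\delta)$. For every instance, every valid bias bound and every $\delta\in(0,1)$, LUCB-H satisfies
\begin{equation}\label{eq:main}
\E[\tau_\delta]\le 2\sum_{i=1}^k\Big(\frac{64\Lambda}{\Delta_i^2}-\Sav(i)\Big)_+ +2k+1+\frac{512\,\delta}{\Delta_2^2}.
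\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The offline data enter \eqref{eq:main} only through the saving terms. The theorem of \citet{ytc} is contained in part (a) of the next corollary.

\begin{corollary}\label{cor}
There is a $\delta_0>0$, depending only on $k$ and the gaps, such that the following statements hold for all $\delta\le\delta_0$, all $T_S$ and $\off$, and all valid $V$.
\begin{enumerate}
\item[(a)] If $\rho\in(0,1]$ and $\sum_{i\ge2}\Sav(i)\le(1-\rho)\sum_{i\ge2}\Delta_i^{-2}\log(1/\delta)$, then $\E[\tau_\delta]\le 261R_\delta/\rho$. In particular, on every instance, \eqref{eq:ytc} holds as $\delta\to0$ with an absolute constant.
\item[(b)] If $\Sav(1)\ge\Sav(2)$, then, for savings of any size,
\[
\E[\tau_\delta]\le 2k+2+4\sum_{i=2}^k\Big(\frac{65}{\Delta_i^2}\log\frac1\delta-\Sav(i)\Big)_+ .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\ell=\log(1/\delta)$. Choose $\delta_0$ so that $64\Lambda\le65\ell$, $512\delta\le\Delta_2^2$ and $2k+2\le\ell/\Delta_2^2$ for all $\delta\le\delta_0$. Then \eqref{eq:main} gives
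\[
\E[\tau_\delta]\le2k+2+2\sum_{i=1}^k\big(65\ell/\Delta_i^2-\Sav(i)\big)_+ .
\]
In (a), the right side is at most $261\,\ell\sum_{i\ge2}\Delta_i^{-2}\le261R_\delta/\rho$. Any fixed instance satisfies the hypothesis with $\rho=1/2$ once $\delta$ is small. In (b), the term $i=1$ is at most the term $i=2$.
\end{proof}

The order $1/\rho$ in (a) is necessary: take $T_S(2)=\lfloor(1-\rho)\log(1/\delta)\rfloor$ in Proposition~\ref{prop:imp}.

\begin{remark}\label{rem:32}
The calculation in the appendix of \citet{ytc} has the constant $32$ in front of the logarithm. Our proof reaches this constant with a different choice of numbers, given at the end of Appendix~\ref{app:main}. As $\delta\to0$,
\begin{equation}\label{eq:32}
\E[\tau_\delta]\le\sum_{i=1}^k\Big(\frac{32}{\Delta_i^2}\log\frac1\delta-\Sav(i)\Big)_+ +O\Big(\log\log\frac1\delta\Big),
\end{equation}
where the error term depends only on $k$ and the gaps.
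\end{remark}

Correctness is not part of \eqref{eq:ytc}, but \citet{ytc} assert it in the course of their proof. Because $\sum_t\delta/(kt)$ diverges, a union bound over the rounds does not establish it. We give a proof in Appendix~\ref{app:pac}.

\begin{proposition}\label{prop:pac}
LUCB-H is $\delta$-PAC for every $\delta\in(0,1)$.
\end{proposition}

\section{Conclusions}
The bound on the expected stopping time of LUCB-H follows from one Gaussian integral and a count along the sample path. The argument recovers the saving terms of \citet{ytc} for the suboptimal arms. It also gives a term for the best arm, without which no bound of this form is uniform in the offline data.

\appendix

\section{Preliminaries}
\begin{lemma}\label{lem:gauss}
Let $G_1,G_2,\dots$ be standard normal variables, not necessarily independent, and let $\varepsilon>0$. There is a random variable $Z\ge0$ with $\E[Z]\le2/\varepsilon^2$ such that
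\[
|G_n|\le\varepsilon\sqrt n+\sqrt{2\log x}\qquad\text{for all } n\ge1 \text{ and all } x\ge\max\{Z,1\}.
\]
\end{lemma}

\begin{proof}
Put $a_n=\varepsilon\sqrt n$ and
\[
Z=\sum_{n\ge1}e^{(|G_n|-a_n)^2/2}\,\mathbf 1\{|G_n|>a_n\}.
\]
If the inequality fails for some $n$ and some $x\ge1$, then the $n$-th term exceeds $x$, so $Z>x$. With $\varphi$ the standard normal density, the $n$-th term has mean
\[
2\int_0^\infty e^{y^2/2}\varphi(y+a_n)\,dy=2\varphi(a_n)\int_0^\infty e^{-a_ny}\,dy=\frac{2\varphi(a_n)}{a_n}.
\]
This decreases in $n$, so
\[
\E[Z]\le\int_0^\infty\frac{2\varphi(\varepsilon\sqrt u)}{\varepsilon\sqrt u}\,du=\frac4{\varepsilon^2}\int_0^\infty\varphi(a)\,da=\frac2{\varepsilon^2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:imp}}\label{app:imp}
We use Lemma~1 of \citet{kcg}. Let $\nu,\nu'$ be bandit models whose corresponding arms are mutually absolutely continuous. Let $N(i)$ count the pulls of arm $i$ up to an almost surely finite stopping time, and let $\mathcal E$ be an event determined by that time. The lemma states that
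\[
\sum_i\E_\nu[N(i)]\,\mathrm{KL}(\nu_i,\nu_i')\ge d\big(\Prob_\nu(\mathcal E),\Prob_{\nu'}(\mathcal E)\big),
\]
where $d$ is the binary relative entropy. The same paper notes that $d(1-\delta,\delta)\ge\log(1/(2.4\delta))$.

Let $\nu$ be the given instance, and let $\nu'$ have $\on=\off=(-a,0)$ with $a>0$. The bound $V=(0,0)$ is valid for both. In both, the offline samples can be regarded as $T_S(2)$ initial pulls of arm $2$, whose law is the same under $\nu$ and $\nu'$. Let $\mathcal E$ be the event that arm $1$ is returned. Then $\Prob_\nu(\mathcal E)\ge1-\delta$ and $\Prob_{\nu'}(\mathcal E)\le\delta$, so
\[
\E_\nu[N(1)]\,\frac{(1+a)^2}{2}\ge\log\frac1{2.4\delta}.
\]
Letting $a\to0$ completes the proof.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
For $T\in\{0,T_S(i)\}$ and $n\ge1$, let $G_n^{i,T}$ be the sum $\sum_{s\le n}Y_s(i)+\sum_{s\le T}X_s(i)$, centered and scaled to be standard normal. With $n=N_t(i)$ and $m=n+T$, the definition of the limits reads
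\begin{equation}\label{eq:id}
\begin{aligned}
U_t^T(i)-\on(i)&=\frac{\sqrt{2\beta_t}+G_n^{i,T}}{\sqrt m}+\frac{T\eta^+(i)}m,\\
\on(i)-L_t^T(i)&=\frac{\sqrt{2\beta_t}-G_n^{i,T}}{\sqrt m}+\frac{T\eta^-(i)}m.
\end{aligned}
\end{equation}
Put $D_t(1)=\on(1)-L_t(1)$, and $D_t(i)=U_t(i)-\on(i)$ for $i\ge2$.

\paragraph{Step 1: The random time.}
Apply Lemma~\ref{lem:gauss} with $\varepsilon=\Delta_i/8$ to each of the at most $2k$ sequences $(G_n^{i,T})_{n\ge1}$, obtaining variables $Z^{i,T}$. Set
\[
\sigma=\frac\delta k\sum_{i,T}Z^{i,T},\qquad\text{so that}\qquad\E[\sigma]\le\frac{256\,\delta}{\Delta_2^2}.
\]
In a round $t>k$ with $t\ge\sigma$ we may take $x=kt/\delta$ in the lemma, which gives $|G_n^{i,T}|\le\Delta_i\sqrt m/8+\sqrt{2\beta_t}$. By \eqref{eq:id}, we then have $U_t(1)\ge\on(1)-\Delta_1/8$ and, for every $i$ and both values of $T$,
\begin{equation}\label{eq:D}
D_t(i)\le\frac{\Delta_i}8+2\sqrt{\frac{2\beta_t}m}+\frac{T\eta(i)}m
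\le\frac{\Delta_i}4+\frac1m\Big(\frac{16\beta_t}{\Delta_i}+T\eta(i)\Big).
\end{equation}
The last step is $2\sqrt{uv}\le u+v$ with $u=\Delta_i/8$ and $v=16\beta_t/(m\Delta_i)$.

\paragraph{Step 2: Every later round pulls an under-sampled arm.}
Suppose that the algorithm does not stop in such a round, and write $h=h_t$ and $l=l_t$. If $h\ne1$, then
\[
D_t(h)\ge U_t(1)-\on(h)\ge\Delta_h-\Delta_1/8>\Delta_h/2.
\]
If $h=1$, then $U_t(l)>L_t(1)$, so
\[
D_t(1)+D_t(l)=\Delta_l+U_t(l)-L_t(1)>\Delta_l\ge\Delta_1/2+\Delta_l/2.
\]
In both cases some pulled arm $i$ has $D_t(i)>\Delta_i/2$. For this arm, \eqref{eq:D} gives $N_t(i)+T<64\beta_t/\Delta_i^2+4T\eta(i)/\Delta_i$. The better of the two values of $T$ yields
\begin{equation}\label{eq:N}
N_t(i)<\frac{64\beta_t}{\Delta_i^2}-\Sav(i).
\end{equation}

\paragraph{Step 3: Counting.}
Let $r<\tau_\delta$ be a positive integer. Step~2 applies to all but at most $k+\sigma$ of the rounds $1,\dots,r$. It assigns to each such round a pair $(i,N_t(i))$ that satisfies \eqref{eq:N} and has $N_t(i)\ge1$. No pair is assigned twice, because pulling $i$ increases $N_t(i)$. Since $\beta_t\le\beta_r=\Lambda+\log\frac r{128H}\le\Lambda+\frac r{128H}$,
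\[
r\le k+\sigma+\sum_{i=1}^k\Big(\frac{64\beta_r}{\Delta_i^2}-\Sav(i)\Big)_+
\le k+\sigma+\sum_{i=1}^k\Big(\frac{64\Lambda}{\Delta_i^2}-\Sav(i)\Big)_+ +\frac r2 .
\]
This holds for every $r<\tau_\delta$, so
\[
\tau_\delta\le1+2k+2\sigma+2\sum_{i=1}^k\Big(\frac{64\Lambda}{\Delta_i^2}-\Sav(i)\Big)_+ .
\]
Taking expectations proves \eqref{eq:main}.\qed

\paragraph{The constants in Remark~\ref{rem:32}.}
Let $\alpha\in(0,1)$; the proof above is the case $\alpha=1/2$. In Step~1 take $\varepsilon=\alpha\Delta_i/4$, $u=(1-\alpha)\Delta_i/4$ and $v=2\beta_t/(mu)$. Then $\E[\sigma]\le64\delta/(\alpha\Delta_2)^2$, and Step~2 gives \eqref{eq:N} with $32/(1-\alpha)$ in place of $64$. In Step~3 replace $128H$ by $B=32H/(\alpha(1-\alpha))$, so that $r/2$ becomes $\alpha r$. The result is
\[
(1-\alpha)\big(\E[\tau_\delta]-1\big)\le k+\frac{64\,\delta}{\alpha^2\Delta_2^2}+\sum_{i=1}^k\Big(\frac{32\log(kB/\delta)}{(1-\alpha)\Delta_i^2}-\Sav(i)\Big)_+ .
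\]
The choice $\alpha=1/\log(1/\delta)$ gives \eqref{eq:32}.

\section{Proof of Proposition \ref{prop:pac}}\label{app:pac}
\begin{lemma}\label{lem:cross}
Let $G,G'$ be jointly normal standard variables with correlation $\cos\theta$, where $\theta\in[0,\pi]$, and let $b>0$. Then
\[
\Prob(G>b)\le\tfrac12e^{-b^2/2}\qquad\text{and}\qquad\Prob(G\le b<G')\le\tfrac\theta{2\pi}e^{-b^2/2}.
\]
\end{lemma}

\begin{proof}
Write $G=Q\cos\Theta$ and $G'=Q\cos(\Theta-\theta)$, where $\Theta$ is a uniform angle, the radius $Q$ is independent of $\Theta$, and $\Prob(Q>b)=e^{-b^2/2}$. Both events require $Q>b$. Given $Q$, the angles with $G>b$ form an arc of length less than $\pi$. The angles with $G'>b$ form the same arc rotated by $\theta$, and the part of it outside the first arc has length at most $\theta$.
\end{proof}

By Theorem~\ref{thm:main}, LUCB-H stops almost surely. If it returns $i\ne1$ in round $t$, then $L_t(i)\ge U_t(l_t)\ge U_t(1)$. Hence $L_t(i)>\on(i)$ or $U_t(1)<\on(1)$. Put $b_n=\sqrt{2\beta_{n+k}}$. By \eqref{eq:id}, $\eta^\pm\ge0$ and $N_t(\cdot)\le t-k$, one of the at most $2k$ sequences $(-G_n^{1,T})_n$ and $(G_n^{i,T})_n$, $i\ge2$, exceeds $b_n$ at some index $n$.

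Let $(G_n)$ be one of these sequences. The correlation of $G_n$ and $G_{n+1}$ is $\sqrt{(n+T)/(n+T+1)}=\cos\theta_n$, where $\theta_n\le\tan\theta_n=(n+T)^{-1/2}\le n^{-1/2}$. Since $b_n$ increases, considering the first exceedance and applying Lemma~\ref{lem:cross} gives
\begin{align*}
\Prob(\exists n:G_n>b_n)
&\le\Prob(G_1>b_1)+\sum_{n\ge1}\Prob(G_n\le b_{n+1}<G_{n+1})\\
&\le\frac\delta{2k}\Big(\frac1{k+1}+\frac1\pi\sum_{n\ge1}\frac1{\sqrt n\,(n+k+1)}\Big)\\
&\le\frac\delta{2k}\Big(\frac1{k+1}+\frac1{\sqrt{k+1}}\Big)<\frac\delta{2k}.
\end{align*}
The last line bounds the sum by the corresponding integral over $(0,\infty)$, which equals $\pi/\sqrt{k+1}$, and uses $k\ge2$. Adding over the sequences shows that the error probability is less than $\delta$.\qed

\end{document}
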